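\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[hmarginratio=1:1, bottom=3cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\dx}{\Delta x}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wt}{\widetilde}
\newcommand{\hR}{\widehat R}
\newcommand{\bR}{\overline R}
\newcommand{\bZ}{\overline Z}

\begin{document}

\title[A short proof of duality-based error estimates]{A short proof of duality-based \textit{a posteriori} error estimates for optimal investment problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the two-sided \textit{a posteriori} error bounds of Picarelli and Reisinger (\textit{arXiv:2001.01110}) for a Markov chain approximation of utility maximization problems. The controls are bounded, the coefficients are deterministic and $1/2$-H\"older in time, and the volatility matrix is uniformly elliptic. We give a short, self-contained proof of these bounds. It regularizes the value function by multiplying the wealth by an independent random factor, and it needs neither shaken coefficients nor a strong duality theorem. If the utility function and its conjugate are Lipschitz, no concavity is required, and the error terms grow linearly in the state instead of polynomially. The extension to concave nondecreasing utilities which are finite at zero follows from a moment bound.
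\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is concerned with the error of semi-Lagrangian schemes \cite{CF95,DJ13} for portfolio optimization in continuous time. The value function solves a degenerate Hamilton-Jacobi-Bellman equation and need not be smooth, so error bounds usually pass through a regularization. For constant coefficients, Krylov \cite{K97} used the fact that mollifying a solution gives a smooth function satisfying a one-sided Bellman inequality. For state-dependent coefficients, one first ``shakes the coefficients'', that is, one passes to an auxiliary problem in which the controller may also perturb their argument \cite{K00,BJ02}.

Picarelli and Reisinger \cite{PRprob} applied the second technique to a scheme with time step $h$, mesh size $\dx$ and $M\ge2$ Gau{\ss}-Hermite points. They proved a one-sided error bound of order
\begin{equation}\label{eq:order}
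h^{\kappa}+\frac{\dx}{h},\qquad \kappa:=\frac{M-1}{2M}.
\end{equation}
In \cite{PR}, they applied this bound to the investment problem of Cuoco and Liu \cite{CL00} and to its dual, and linked the two by the duality theorem of \cite{CL00}. The resulting main theorem, \cite[Theorem~4.1]{PR}, bounds the error from below by a term of order \eqref{eq:order}, and from above by a term of the same order plus a computable duality gap. We know of no other proof of it.

Our contribution is a simpler proof, which uses no result from \cite{PR}, \cite{PRprob} or \cite{CL00}. The primal and the dual dynamics are both linear in the state, so every time step commutes with dilations. We therefore regularize by a \emph{random dilation} of the state. This preserves the Bellman inequality exactly, and the shaken problem, with its stability estimates and its dynamic programming principle, is no longer needed. The local error also becomes linear in the state, which removes the bounds on the $2M$-th moments of the Markov chain. A single backward induction then covers the semidiscrete and the fully discrete scheme, primal and dual, without any regularity of the numerical solution. Finally, only weak duality matters, and it follows from It\^o's product rule.

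The argument gives somewhat more than the original statement. When the utility function and its conjugate are Lipschitz, all convexity assumptions can be dropped, and the weight $1+x^{2M}$ of \cite{PR} becomes $x$ in the time error and $1$ in the interpolation error. We also recover the extension to non-Lipschitz utilities in \cite[Theorem~4.3]{PR}, without its large deviations lemma.

Several ingredients are borrowed. The intermediate Euler-Maruyama scheme and the use of all the matched moments come from \cite{PRprob}. Exchanging one increment at a time is Lindeberg's method \cite{L22}. Our regularization is Krylov's constant-coefficient argument \cite{K97}, with dilations in place of translations. Weak duality under portfolio constraints is classical \cite{CK92}, and is used for numerical upper bounds in \cite{HKW06} and, for a fixed time grid, in \cite{Huh26}.

The rest of the paper has the following structure. Section~\ref{sec:setting} fixes the model. Section~\ref{sec:scheme} describes the scheme and proves the one-sided estimate. Section~\ref{sec:dual} derives the two-sided bounds, and Section~\ref{sec:concl} comments on the scope of the method.

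\section{Main assumptions and preliminaries}\label{sec:setting}

Let $T>0$ and let $B$ be a $d$-dimensional Brownian motion. A \emph{control} is a process which is progressively measurable for the filtration of $B$. Given a control $\alpha$ with values in $A\subseteq\R^d$, the wealth solves
\begin{equation}\label{eq:X}
\mathrm dX_s=X_s\big(\mu_X(s,\alpha_s)\dd s+\psi_X(s,\alpha_s)\cdot\mathrm dB_s\big),\qquad X_t=x>0,
\end{equation}
where, with $\mathbf 1=(1,\dots,1)^\top$,
\[
\mu_X(s,a):=r(s)+a\cdot(b(s)-r(s)\mathbf 1)+g(s,a),\qquad \psi_X(s,a):=\sigma(s)^\top a .
\]
The functions $r,b,g,\sigma$ are deterministic, with values in $\R$, $\R^d$, $\R$ and $\R^{d\times d}$. For a utility function $U:[0,\infty)\to\R$, the value function is
\[
v(t,x):=\sup_{\alpha}\E\big[U(X^{t,x,\alpha}_T)\big].
\]
We assume the following.
\begin{itemize}
\item[\textbf{(H1)}] $A$ is nonempty and bounded.
\item[\textbf{(H2)}] $r$, $b$ and $\sigma$ are $1/2$-H\"older on $[0,T]$. The function $g$ is bounded on $[0,T]\times A$, continuous in $a$, and $1/2$-H\"older in time uniformly in $a$.
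\item[\textbf{(H3)}] $\sigma\sigma^\top\ge\eta I_d$ on $[0,T]$ for some $\eta>0$.
\end{itemize}
These follow from the assumptions (H1)--(H3) of \cite{PR}, which also ask that $A$ be convex and $g$ concave in $a$. Conditions on $U$ are given in the theorems.

We record one standard fact. If $m$ and $\theta$ are bounded and progressively measurable, the solution of $\mathrm dZ_s=Z_s(m_s\dd s+\theta_s\cdot\mathrm dB_s)$ with $Z_t=z>0$ is $z\exp(\int_t^s m_u\dd u)$ times a positive exponential martingale of mean one. For $p\in\R$, the process $Z^p$ solves an equation of the same type. Hence, for $t\le s\le T$,
\begin{equation}\label{eq:moments}
\E[Z_s]\le z\quad\text{if } m\le0,\qquad\text{and in all cases}\quad \E[Z_s^p]\le C_p z^p,
\end{equation}
where $C_p$ depends only on $p$, $T$ and the bounds on $m$ and $\theta$.

\section{The numerical scheme}\label{sec:scheme}

\subsection{Definition of the scheme}\label{sec:def}

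To treat the primal and the dual problem together, let $\Lambda\subseteq\R^d$ be nonempty and consider, for $\Lambda$-valued controls $\alpha$,
\begin{equation}\label{eq:Z}
\mathrm dZ_s=Z_s\big(\mu(s,\alpha_s)\dd s+\psi(s,\alpha_s)\cdot\mathrm dB_s\big),\qquad Z_t=z,
\end{equation}
under the condition
\begin{itemize}
\item[\textbf{(L)}] $(\mu,\psi):[0,T]\times\Lambda\to\R\times\R^d$ is bounded, continuous in $a$, and $1/2$-H\"older in time uniformly in $a$.
\end{itemize}

Let $N\ge1$, $h=T/N$, $t_n=nh$ and $\Delta B_n=B_{t_{n+1}}-B_{t_n}$. Fix $M\geq2$. Let $\zeta$ have $d$ independent coordinates, each distributed according to the $M$-point Gau{\ss}-Hermite rule for the standard normal law. This rule is exact up to degree $2M-1$ (see \cite{H56}), so that
\begin{equation}\label{eq:match}
\E[P(\sqrt h\,\zeta)]=\E[P(\Delta B_n)]\qquad\text{for every polynomial $P$ of degree at most $2M-1$.}
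\end{equation}
One step of the Markov chain and one step of the Euler-Maruyama scheme multiply the state by, respectively,
\[
\hR_n^a:=1+h\mu(t_n,a)+\sqrt h\,\psi(t_n,a)\cdot\zeta,\qquad
\bR_n^a:=1+h\mu(t_n,a)+\psi(t_n,a)\cdot\Delta B_n .
\]
For $\dx>0$, let $\mathcal G=\dx\,\mathbb Z$ and let $\cI$ be piecewise linear interpolation on $\mathcal G$. For $\dx=0$, let $\mathcal G=\R$ and let $\cI$ be the identity. The scheme with terminal datum $f:\R\to\R$ is
\begin{equation}\label{eq:scheme}
F_N(z)=f(z),\qquad F_n(z)=\sup_{a\in\Lambda}\E\big[\cI[F_{n+1}](z\hR_n^a)\big],\qquad z\in\mathcal G .
\end{equation}
For $(\Lambda,\mu,\psi,f)=(A,\mu_X,\psi_X,U)$, the function $F_n$ is the semidiscrete approximation $V(t_n,\cdot)$ of \cite{PR} if $\dx=0$, and the fully discrete approximation $W(t_n,\cdot)$ if $\dx>0$.

Since $\zeta$ is bounded, $\hR^a_n>0$ for small $h$, and the scheme on $[0,\infty)$ then involves no negative states. To cover every $h$, we extend Lipschitz data from $[0,\infty)$ to $\R$, in any way that preserves the Lipschitz constant.

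\subsection{An \textit{a priori} lower bound for the value function}

In this section, $C$ denotes a constant which may change from line to line. It depends only on $T$, $d$, $M$ and the bounds and H\"older constants in (L).

With $\kappa$ as in \eqref{eq:order}, set
\[
\varepsilon:=(h/T)^{\kappa}\le1,\qquad \Theta:=e^{\varepsilon S},
\]
where $S$ is independent of $\zeta$ and $B$ and has a fixed smooth density supported in $[-1,1]$. Then $0<\Theta\le e$ and $|\Theta-1|\le2\varepsilon$. Multiplication by $\Theta$ makes the two kinds of step almost indistinguishable.

\begin{lem}\label{lem:swap}
Let (L) hold and let $u:\R\to\R$ be $\ell$-Lipschitz. Then, for all $n<N$ and $a\in\Lambda$,
\[
\big|\E[u(\Theta\hR_n^a)]-\E[u(\Theta\bR_n^a)]\big|\le C\ell h\varepsilon .
\]
\end{lem}

\begin{proof}
Let $\varphi(w):=\E[u(w\Theta)]$. The function $s\mapsto\varphi(e^s)=\E[u(e^{s+\varepsilon S})]$ is the usual mollification, at scale $\varepsilon$, of $s\mapsto u(e^s)$, which is $e^2\ell$-Lipschitz on $[-2,2]$. For $1\le j\le 2M$, its $j$-th derivative is therefore bounded by $C\ell\varepsilon^{1-j}$ on $[-1,1]$. By the chain rule, $|\varphi^{(j)}|\le C\ell\varepsilon^{1-2M}$ on $[\frac12,\frac32]$ for these $j$. If $P$ is the Taylor polynomial of $\varphi$ at $1$ of degree $2M-1$, it follows that
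\[
|\varphi(w)-P(w)|\le C\ell\varepsilon^{1-2M}|w-1|^{2M}\qquad\text{for all }w\in\R .
\]
Indeed, for $|w-1|\le\frac12$ this is Taylor's theorem. For $|w-1|>\frac12$, the right-hand side dominates both $|\varphi(w)-\varphi(1)|\le e\ell|w-1|$ and each term $\varphi^{(j)}(1)(w-1)^j/j!$ of $P(w)-\varphi(1)$.

By \eqref{eq:match}, $\E[P(\hR^a_n)]=\E[P(\bR^a_n)]$. Moreover, $\E|R-1|^{2M}\le Ch^M$ for $R\in\{\hR_n^a,\bR_n^a\}$. The quantity to be estimated is thus at most $C\ell\varepsilon^{1-2M}h^M=C\ell\, T^{M-1}h\varepsilon$.
\end{proof}

\begin{prop}\label{prop:main}
Let (L) hold, let $f:\R\to\R$ be $L$-Lipschitz and let $\dx\ge0$. Then, for $n=0,\dots,N$ and all positive $z\in\mathcal G$,
\[
F_n(z)\le\sup_\alpha\E\big[f(Z^{t_n,z,\alpha}_T)\big]+LC\Big(zh^\kappa+\frac{\dx}{h}\Big).
\]
\end{prop}

\begin{proof}
For $R\in\{\hR_n^a,\bR_n^a\}$ one has
\begin{equation}\label{eq:q}
(\E|R|)^2\le\E[R^2]=(1+h\mu(t_n,a))^2+h|\psi(t_n,a)|^2\le q^2
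\end{equation}
with $q:=1+Ch$, and $q^N\le C$. Define, for $z\in\R$,
\begin{equation}\label{eq:u}
u_N(z):=f(z),\qquad u_n(z):=\sup_{a\in\Lambda}\E\big[u_{n+1}(z\bR_n^a)\big],\qquad \varphi_n(z):=\E[u_n(z\Theta)].
\end{equation}
By \eqref{eq:q}, $u_n$ is $Lq^{N-n}$-Lipschitz. Hence $\varphi_n$ is $LC$-Lipschitz and $|\varphi_n(z)-u_n(z)|\le LC\varepsilon|z|$.

\smallskip
\emph{Step 1: from $F_n$ to $u_n$.} Apply Lemma~\ref{lem:swap} to $w\mapsto u_{n+1}(zw)$, and then use the definition of $u_n$ at the point $z\Theta$, conditionally on $\Theta$. For every $a\in\Lambda$, this gives
\begin{equation}\label{eq:key}
\E\big[\varphi_{n+1}(z\hR^a_n)\big]\le\E\big[u_{n+1}(z\Theta\bR^a_n)\big]+LCh\varepsilon|z|\le\varphi_n(z)+LCh\varepsilon|z| .
\end{equation}
Let $\omega(z):=\varepsilon|z|+\dx/h$, so that $F_N\le\varphi_N+c_N\omega$ with $c_N:=2L$. Suppose that $F_{n+1}\le\varphi_{n+1}+c_{n+1}\omega$ on $\mathcal G$. The operator $\cI$ is linear and monotone, $\cI[\omega]=\omega$ because $0\in\mathcal G$, and $\cI[\varphi_{n+1}]\le\varphi_{n+1}+LC\dx$. By \eqref{eq:scheme}, \eqref{eq:key} and \eqref{eq:q}, for $z\in\mathcal G$,
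\[
F_n(z)\le\varphi_n(z)+LCh\varepsilon|z|+LC\dx+qc_{n+1}\omega(z)=\varphi_n(z)+c_n\omega(z),
\]
where $c_n:=qc_{n+1}+LCh$. Since $c_n\le q^N(2L+LCT)$, backward induction yields
\begin{equation}\label{eq:step1}
F_n(z)\le u_n(z)+LC\omega(z),\qquad z\in\mathcal G,\quad n=0,\dots,N.
\end{equation}

\emph{Step 2: from $u_n$ to the diffusion.} This is the classical strong error estimate for the Euler-Maruyama scheme. Fix $n$, $z>0$ and $\tau>0$. Let $a_i(w)$ be the first element $a$ of a fixed dense sequence in $\Lambda$ such that $\E[u_{i+1}(w\bR^a_i)]>u_i(w)-\tau$. It exists by continuity in $a$, and it is a Borel function of $w$ by continuity in $w$. Starting from $\bZ_{t_n}=z$, let $\alpha:=a_i(\bZ_{t_i})$ on $[t_i,t_{i+1})$ and
\[
\bZ_s:=\bZ_{t_i}\big(1+\mu(t_i,\alpha_{t_i})(s-t_i)+\psi(t_i,\alpha_{t_i})\cdot(B_s-B_{t_i})\big),\qquad t_i\le s\le t_{i+1}.
\]
Then $\alpha$ is a control, and successive conditioning gives $u_n(z)\le\E[f(\bZ_T)]+N\tau$. By \eqref{eq:q}, $\E|\bZ_{t_i}|^2\le Cz^2$, and so $\E|\bZ_s-\bZ_{t_i}|^2\le Cz^2h$ on $[t_i,t_{i+1}]$.

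Let $Z=Z^{t_n,z,\alpha}$. By (L), on $[t_i,t_{i+1})$ the drift and diffusion coefficients of $Z-\bZ$ are bounded by
\[
C\big(|Z_s-\bZ_s|+|\bZ_s-\bZ_{t_i}|+\sqrt h\,|\bZ_{t_i}|\big).
\]
The function $D(s):=\E|Z_s-\bZ_s|^2$ is bounded, by \eqref{eq:moments}. The Cauchy-Schwarz inequality and It\^o's isometry give $D(s)\le C\int_{t_n}^sD(t)\dd t+Cz^2h$, whence $D(T)\le Cz^2h$ by Gronwall's lemma. Therefore
\[
u_n(z)\le\E[f(Z_T)]+LCz\sqrt h+N\tau .
\]
Bound the expectation by the supremum over controls, let $\tau\to0$ and insert the result in \eqref{eq:step1}. As $\sqrt h\le Ch^\kappa$, the proof is complete.
\end{proof}

\section{Error estimates by duality}\label{sec:dual}

\subsection{The dual problem}

Following \cite{CL00,PR}, let
\begin{gather*}
\wt U(y):=\sup_{x\ge0}\{U(x)-xy\},\qquad \wt g(s,\gamma):=\sup_{a\in A}\{g(s,a)-a\cdot\gamma\},\\
\mu_Y(s,\gamma):=-r(s)-\wt g(s,\gamma),\qquad \psi_Y(s,\gamma):=\sigma(s)^{-1}\big(r(s)\mathbf 1-b(s)-\gamma\big).
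\end{gather*}
Fix a nonempty compact set $\Gamma\subset\R^d$. Under (H1)--(H3), the triple $(\Gamma,\mu_Y,\psi_Y)$ satisfies (L). Indeed, on $[0,T]\times\Gamma$ the function $\wt g$ is a supremum of functions which are, uniformly in $a$, bounded, Lipschitz in $\gamma$ and $1/2$-H\"older in time. The matrix $\sigma^{-1}$ is bounded by (H3), and it is $1/2$-H\"older because $\sigma(t)^{-1}-\sigma(s)^{-1}=\sigma(t)^{-1}(\sigma(s)-\sigma(t))\sigma(s)^{-1}$.

For a $\Gamma$-valued control $\nu$, let $Y^{t,y,\nu}$ solve \eqref{eq:Z} with these coefficients, and set
\[
\wt v^{\,\Gamma}(t,y):=\inf_\nu\E\big[\wt U(Y_T^{t,y,\nu})\big].
\]

\begin{lem}[Weak duality]\label{lem:weak}
Let (H1)--(H3) hold and let $U$ and $\wt U$ be Lipschitz. Then $v(t,x)\le\wt v^{\,\Gamma}(t,y)+xy$ for all $t\in[0,T]$ and $x,y>0$.
\end{lem}

\begin{proof}
For any controls $\alpha$ and $\nu$, the product rule shows that $XY$ solves a linear equation with bounded coefficients and drift rate
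\[
\mu_X+\mu_Y+\psi_X\cdot\psi_Y=g(s,\alpha_s)-\alpha_s\cdot\nu_s-\wt g(s,\nu_s)\le0 .
\]
So $\E[X_TY_T]\le xy$ by \eqref{eq:moments}. Take expectations in $U(X_T)\le\wt U(Y_T)+X_TY_T$ and optimize over $\alpha$ and $\nu$.
\end{proof}

\subsection{Discretization of the dual problem}

The dual scheme is \eqref{eq:scheme} for $(\Gamma,\mu_Y,\psi_Y,\wt U)$, with an infimum in place of the supremum. We write $\wt V(t_n,\cdot)$ for its solution if $\dx=0$, and $\wt W(t_n,\cdot)$ if $\dx>0$.\footnote{In the arXiv version of \cite{PR}, the sign of the drift is misprinted in the fully discrete dual scheme. We use the sign of the dual dynamics and of the semidiscrete scheme given there.} Equivalently, $-\wt V$ and $-\wt W$ solve \eqref{eq:scheme} with $f=-\wt U$. For $x,y>0$, taken on the grid in the second formula, put
\[
G^h(t_n,x;y):=\wt V(t_n,y)+xy-V(t_n,x),\qquad G^{h,\dx}(t_n,x;y):=\wt W(t_n,y)+xy-W(t_n,x).
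\]
The \emph{numerical duality gaps} $G^h(t_n,x)$ and $G^{h,\dx}(t_n,x)$ of \cite{PR} are the minima of these quantities over $y$. The minimizing points are denoted by $I^h(t_n,x)$ and $I^{h,\dx}(t_n,x)$.

\subsection{The two-sided bounds}

\begin{teo}\label{teo:main}
Let (H1)--(H3) hold, and let $U$ and $\wt U$ be Lipschitz on $[0,\infty)$ with constants $L$ and $\wt L$. There are constants $C,\wt C$, independent of $U$, $h$ and $\dx$, such that for $n=0,\dots,N$ and all $x,y>0$,
\begin{equation}\label{eq:semi}
-LCxh^\kappa\le v(t_n,x)-V(t_n,x)\le G^h(t_n,x;y)+\wt L\wt Cyh^\kappa,
\end{equation}
and, for $\dx>0$ and all positive grid points $x,y$,
\begin{equation}\label{eq:full}
-LC\Big(xh^\kappa+\frac{\dx}h\Big)\le v(t_n,x)-W(t_n,x)\le G^{h,\dx}(t_n,x;y)+\wt L\wt C\Big(yh^\kappa+\frac{\dx}h\Big).
\end{equation}
\end{teo}

\begin{proof}
The lower bounds are Proposition~\ref{prop:main} for $(A,\mu_X,\psi_X,U)$, where (L) holds by (H1) and (H2). Lemma~\ref{lem:weak} and Proposition~\ref{prop:main} for $(\Gamma,\mu_Y,\psi_Y,-\wt U)$ give
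\[
v(t_n,x)\le\wt v^{\,\Gamma}(t_n,y)+xy\le\wt W(t_n,y)+xy+\wt L\wt C\Big(yh^\kappa+\frac{\dx}{h}\Big).
\]
Subtracting $W(t_n,x)$ proves \eqref{eq:full}. The same line with $\dx=0$ proves \eqref{eq:semi}.
\end{proof}

Choose $y=I^{h,\dx}(t_n,x)$ and note that $\max(1,z)\le1+z^{2M}$. Then \eqref{eq:full} gives
\begin{multline*}
-LC(1+x^{2M})\Big(h^{\kappa}+\frac{\dx}h\Big)\le v(t_n,x)-W(t_n,x)\\
\le G^{h,\dx}(t_n,x)+\wt L\wt C\big(1+I^{h,\dx}(t_n,x)^{2M}\big)\Big(h^{\kappa}+\frac{\dx}h\Big).
\end{multline*}
Likewise, \eqref{eq:semi} gives these inequalities for $V$, $G^h$ and $I^h$, without the terms $\dx/h$. These are the two assertions of \cite[Theorem~4.1]{PR}.

\begin{remark}
The statement in \cite{PR} also includes an assumption (H4), under which $U$ is concave, $C^1$ and strictly increasing. Taken literally, this is incompatible with a Lipschitz conjugate: for every $x>0$, the number $-x$ is then a subgradient of $\wt U$ at $U'(x)>0$. Theorem~\ref{teo:main} does not assume (H4). It applies in particular to the truncated utilities below, which are the ones used in the computations of \cite{PR}.
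\end{remark}

\subsection{Non-Lipschitz utility functions}

Let $U:[0,\infty)\to\R$ be concave and nondecreasing, which covers the setting of \cite[Theorem~4.3]{PR}. Fix $c_0>0$ and let $\rho\ge\sqrt{c_0}$. As in \cite{PR}, let $U_\rho$ agree with $U$ at $0$ and on $[c_0/\rho,\rho]$, be affine on $[0,c_0/\rho]$, and be constant on $[\rho,\infty)$. By concavity, $U_\rho$ is Lipschitz with constant $L_\rho:=\rho\,(U(c_0/\rho)-U(0))/c_0$. Its conjugate is Lipschitz on $[0,\infty)$ with constant $\wt L_\rho:=\rho$, since the defining supremum can be restricted to $x\le\rho$. A subscript $\rho$ marks the objects built from $U_\rho$ instead of $U$.

\begin{teo}\label{teo:rho}
Let (H1)--(H3) hold and let $U:[0,\infty)\to\R$ be concave and nondecreasing. There is a function $\delta\ge0$, independent of $h$ and $\dx$, with $\delta(x,\rho)=o(\rho^{-p})$ as $\rho\to\infty$ for all $x,p>0$, such that for $n=0,\dots,N$ and all positive grid points $x,y$,
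\begin{multline*}
-L_\rho C\Big(xh^\kappa+\frac{\dx}h\Big)\le v(t_n,x)-W_\rho(t_n,x)\\
\le G_\rho^{h,\dx}(t_n,x;y)+\wt L_\rho\wt C\Big(yh^\kappa+\frac{\dx}h\Big)+\delta(x,\rho).
\end{multline*}
The same bounds hold for $V_\rho$ and $G^h_\rho$, for all $x,y>0$, with $\dx=0$. The constants $C,\wt C$ are those of Theorem~\ref{teo:main}.
\end{teo}

\begin{proof}
The difference $U-U_\rho$ is nonnegative and vanishes on $[c_0/\rho,\rho]$. At any point $z$ it is at most $U(z)-U(0)\le K(1+z)$, where $K:=U(1)-U(0)$. Hence, for all $z,p>0$,
\[
0\le U(z)-U_\rho(z)\le K(1+z)\big((c_0/z)^p+z^p\big)\rho^{-p}.
\]
Put $z=X_T^{t,x,\alpha}$ and use \eqref{eq:moments}. This shows that $v\ge v_\rho$ and that $\delta(x,\rho):=\sup_t(v-v_\rho)(t,x)$ is $O(\rho^{-p})$ for every $p$, hence $o(\rho^{-p})$ for every $p$. Now apply Theorem~\ref{teo:main} to $U_\rho$.
\end{proof}

Choosing $y$ as a minimizing point gives \cite[Theorem~4.3]{PR}.

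\section{Conclusion and perspectives}\label{sec:concl}

The \textit{a posteriori} bounds of \cite{PR} follow from weak duality and a single one-sided estimate, Proposition~\ref{prop:main}. The decisive step is \eqref{eq:key}, which holds because the factor $\Theta$ commutes with the one-step returns. It requires dynamics that are linear in the state, so our argument does not replace the analysis of general controlled diffusions in \cite{PRprob}. We have also not addressed the question, raised in \cite{PR}, of bounding the numerical duality gap \textit{a priori}.

\end{document}
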